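# Backpropagation through Quantum Trajectories Needs Exponentially Large Batches on Dephased Qubit Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

QMaxCal optimizes quantum controls by differentiating a fidelity cost and two Girsanov regularizers through the stochastic Schrödinger equation at fixed noise. We prove a lower bound for this gradient estimator in continuous time. Consider excitation transfer on a chain of at least three qubits under pure dephasing. Suppose that, during the last $S$ units of time, the couplings and the direction in which they are varied are bounded, Lipschitz and bounded away from zero. Then, for some $\beta>0$ and all batch sizes $N$ up to an exponential in $S$, the batch gradient has error at least $N^{\beta}$ with probability $1-O(N^{-\beta})$. This holds for all positive dephasing rates and all regularizer weights. The cause is topological: the states form a real projective space, whose non-contractible loops the noise can fold but cannot shrink to a point. Differentiating at a fixed measurement record instead needs only polynomially many trajectories, for every finite-dimensional Lindblad system. For an idle pair of sites with total dephasing rate $\kappa$, we find the sharp batch-size threshold $e^{(8/3+o(1))\kappa T}$.

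## 1 Introduction

Quantum trajectories make gradient-based control of open systems affordable, since they replace a density matrix by a batch of state vectors [2, 3]. Moody et al. [1] observed that trajectories also support costs defined by the law of the measurement record. Their method, QMaxCal, adds the Wiener KL or the drift-variance regularizer to the infidelity and trains by backpropagation through the trajectory solver.

Each term of this loss is estimated from bounded random variables, so a modest batch gives its value accurately. Training needs its derivative, for which no guarantee is given. Moody et al. report unstable training on their strongly dephased four-qubit chain, where they use 64 trajectories per step. The obvious remedy is a larger batch.

We show that on the dephased chain this remedy fails for long protocols until the batch is exponentially large. Over an exponentially wide range, the single-trajectory gradient has tails heavier than those of a Cauchy variable. Our lower bound on the error therefore *increases* with the batch size. The difficulty lies in the estimator, since the same gradient can be computed at polynomial cost from the same trajectories.

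Our contributions are the following.

1. We prove an **exponential lower bound on the batch size** for purely dephased chains of $n\ge3$ qubits whose couplings stay switched on during a final window (Theorem 1). It is a bound in probability, so it is stronger than a statement about variance.
2. Under the same assumptions, we prove **exponential growth of the first moment** of every tangent vector (Theorem 2). No assumption on Lyapunov exponents is needed.
3. We give a **dimension-free polynomial error bound** for a likelihood-ratio estimator of the QMaxCal gradient (Theorem 3). For fixed pulse shapes with nonzero endpoint values, the required batch drops from $e^{\Theta(T)}$ to $O(T^4)$ (Corollary 4).
4. We compute the **exact threshold exponent** $8/3$ for an idle pair of sites, and the fraction of the drift-variance gradient that a smaller batch recovers (Theorem 5).

## 2 Related Work

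**Differentiating quantum trajectories.** Abdelhafez et al. [2] applied automatic differentiation to jump trajectories, and Schäfer et al. [3] applied it to homodyne trajectories. Score-function gradients for trajectory simulations appear in [4]. The estimator of Theorem 3 is an instance of the classical likelihood-ratio method [5]. Its moment bound uses the mechanism behind Fisher-information bounds for continuous measurement [6]. We include it to establish the separation and claim no novelty for its principle.

**Failure of pathwise gradients.** Chaos, stiffness and near-discontinuities are known to spoil pathwise gradients [7, 8, 9]. Assaraf et al. [10] give sufficient conditions for the tangent process of a diffusion to remain square integrable uniformly in time. Power-law tails from random matrix products go back to Kesten [11], and heavy tails of a different origin occur in variational Monte Carlo [12]. We know of no earlier batch-size lower bound for backpropagation through the stochastic Schrödinger equation. Theorem 5 uses the truncation argument of Chatterjee and Diaconis [13].

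**Topology of stochastic flows.** The closest mathematical result is that of Elworthy and Rosenberg [14]. On a compact manifold that is not simply connected, the first moment of the derivative of a stochastic flow cannot decay exponentially, uniformly in the starting point. We borrow their use of non-contractible loops. That argument gives a nonnegative exponent for the worst starting point. Theorem 1 needs a strictly positive exponent for every starting point, under time-dependent controls. We obtain it by folding the loops, using the strong-pulse technique of Jurdjevic and Kupka [15] and a degree argument of the kind used in [16].

## 3 Background

### 3.1 Trajectories and the QMaxCal objective

Let $H^\theta(t)=H(t)+\theta B(t)$, where $\theta$ is one control parameter and $H,B$ are bounded and measurable. Derivatives are taken at $\theta=0$. Given Lindblad operators $L_k$ and a record $I$, the homodyne trajectory is $\psi_t=\phi_t/\|\phi_t\|$, where $\|\phi_0\|=1$ and

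$$d\phi=\Big(-iH^\theta-\tfrac12\sum_kL_k^\dagger L_k\Big)\phi\,dt+\sum_kL_k\phi\,dI_k. \tag{1}$$

The physical record satisfies

$$dI_k=\alpha_k\,dt+dW_k,\qquad \alpha_k=\langle\psi|L_k+L_k^\dagger|\psi\rangle, \tag{2}$$

with independent Brownian motions $W_k$. Its law on $[0,t]$ has density $\|\phi_t\|^2$ with respect to Wiener measure $P_W$ [17]. Substituting (2) into (1) and normalizing gives the stochastic Schrödinger equation (SSE) used in [1].

Let $F$ be the fidelity with the target, and let $\lambda_W,\lambda_{DV}\ge0$. Put

$$f=1-F,\qquad g_c=\tfrac12\lambda_W|\alpha|^2+\tfrac12\lambda_{DV}|\alpha-c|^2 .$$

The QMaxCal loss is

$$\mathcal L(\theta)=\min_c\ \mathbb E\Big[f(\psi_T)+\int_0^Tg_c(\psi_t)\,dt\Big],$$

and the minimizer is $\bar\alpha=T^{-1}\mathbb E\int_0^T\alpha\,dt$. The two parts of $g_c$ give the Wiener KL and the drift variance $R_{DV}$. We omit the fluence penalty, whose gradient is deterministic.

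### 3.2 The dephased chain

We take the chain of [1, Section 5.3] without amplitude damping:

$$H^\theta=\tfrac12\sum_{a=1}^{n-1}\big(u_a(t)+\theta b_a(t)\big)\big(\sigma_x^{(a)}\sigma_x^{(a+1)}+\sigma_y^{(a)}\sigma_y^{(a+1)}\big),\qquad L_k=\sqrt{\kappa_k}\,\sigma_z^{(k)} .$$

One excitation starts at site $1$, and the target is site $n$. Let $|k\rangle$ denote an excitation at site $k$, and use the basis $e_k=i^k|k\rangle$ with matrix units $E_{jk}$. Then $L_k=\sqrt{\kappa_k}(\mathbb 1-2E_{kk})$, and $-iH^\theta$ is the real matrix

$$A^\theta=\sum_a(u_a+\theta b_a)(E_{a,a+1}-E_{a+1,a}).$$

The state is therefore a point $x_t$ of $M=\mathbb{RP}^{n-1}$, which we give its round metric. In terms of the populations $p_k(x)=x_k^2/|x|^2$, we have $F=p_n$ and $\alpha_k=2\sqrt{\kappa_k}(1-2p_k)$.

Set $w_k=-2\sqrt{\kappa_k}W_k$, and write $e^w=\operatorname{diag}(e^{w_k})$. Scalar terms do not move a point of $M$, and every $L_k^2$ is scalar. Thus (1) and (2) reduce to an ordinary differential equation, the Doss–Sussmann form [18]:

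$$x_t=[e^{w_t}y_t],\qquad \dot y=\big(e^{-w_t}A^\theta e^{w_t}+Q(e^{w_t}y)\big)y,\qquad Q=\operatorname{diag}\big(4\kappa_k(2p_k-1)\big). \tag{3}$$

## 4 Methods

### 4.1 A lower bound for the pathwise gradient

Backpropagation holds $W$ fixed and computes the tangent vector $v_t=\partial_\theta x_t$. With $N$ independent trajectories, the derivative of the batch loss is

$$\widehat G_N=\frac1N\sum_{i=1}^NG_i(\hat c),\qquad G(c)=df(v_T)+\int_0^Tdg_c(v_t)\,dt .$$

Here $\hat c$ is the average of $\alpha$ over time and over the same batch. Its own derivative drops out because it minimizes the batch loss.

Call $(u,b)$ **$\Omega$-regular** on an interval if all components are $\Omega$-Lipschitz and bounded by $\Omega$ there, and if throughout the interval

$$\min_a|u_a(t)|\ge1/\Omega,\qquad \max_a|b_a(t)|\ge1/\Omega .$$

**Theorem 1 (Failure of batch averaging).** *Fix a purely dephased chain with $n\ge3$ and all $\kappa_k>0$, weights $\lambda_W,\lambda_{DV}\ge0$, and $\Omega\ge1$. There are $\beta>0$ and $C>1$, depending only on these data, with the following property. If $(u,b)$ is $\Omega$-regular on $[T-S,T]\subseteq[0,T]$ and $S\ge C(1+\log N)$, then for every real number $G_0$,*

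$$\mathbb P\big(|\widehat G_N-G_0|<N^{\beta}\big)\le\min\{1-1/C,\ CN^{-\beta}\}.$$

In particular, one may take $G_0=\partial_\theta\mathcal L$. The controls before the final window are arbitrary. The case $\lambda_W=\lambda_{DV}=0$ is included, so the unregularized gradient has the same problem.

### 4.2 Stretching of non-contractible loops

Let $\Phi_{t,t'}:M\to M$ be the random flow of (3), and let $J_{t,t'}$ be its derivative.

**Theorem 2 (First-moment growth).** *For a chain and an $\Omega$ as in Theorem 1 there is $C$ such that the following holds. If $m\ge0$ is an integer and the controls are $\Omega$-regular on $[t,t+m]$, then every tangent vector $v$ at every point of $M$ satisfies*

$$\mathbb E|J_{t,t+m}v|\ge C^{-1}e^{m/C}|v| .$$

The image of a projective line always has length at least $\pi$, because it cannot be contracted. The nonlinear term $Q$ occasionally folds it, and we show that these folds accumulate in expectation. The assumption $n\ge3$ is necessary in Theorem 2. For $n=2$ the flow consists of circle diffeomorphisms, and $|J|$ has spatial average exactly one.

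Both theorems are proved in Appendix A.

### 4.3 Differentiating at a fixed record

The nonlinearity in $Q$ comes from the drift in (2): at fixed $W$, changing the state also changes the record. To avoid this feedback, sample a record $I$ at $\theta=0$ and solve (1) for nearby $\theta$ with that same record. Define

$$\widetilde G(c)=\partial_\theta\Big[\frac{\|\phi^\theta_T\|^2}{\|\phi^0_T\|^2}f(\psi^\theta_T)+\int_0^T\frac{\|\phi^\theta_t\|^2}{\|\phi^0_t\|^2}\,g_c(\psi^\theta_t)\,dt\Big],\qquad \widetilde G_N=\frac1N\sum_{i=1}^N\widetilde G_i(\hat c).$$

This computation still uses only state vectors.

**Theorem 3 (Polynomial upper bound).** *Consider any finite-dimensional system with arbitrary Lindblad operators. Put $h=\int_0^T\|B(t)\|\,dt$, $\Gamma=\sum_k\|L_k\|^2$ and $\lambda=\lambda_W+\lambda_{DV}$. For an absolute constant $C$,*

$$\mathbb E\big|\widetilde G_N-\partial_\theta\mathcal L\big|\le\frac{C\,h\,(1+\lambda\Gamma T)}{\sqrt N}.$$

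The proof is in Appendix B.

## 5 Examples

### 5.1 Fourier pulses on a long protocol

For either estimator, let $N^*$ be the least integer such that every batch size $N\ge N^*$ gives error less than $1$ with probability at least $1/2$.

**Corollary 4.** *Fix a chain and weights as in Theorem 1. Let $u(t)=\tilde u(t/T)$ and $b(t)=\tilde b(t/T)$ for fixed Lipschitz functions with $\tilde u_a(1)\ne0$ for all $a$ and $\tilde b(1)\neq0$. As $T\to\infty$,*

$$N^*=e^{\Theta(T)}\ \text{ for }\widehat G_N,\qquad N^*=O(T^4)\ \text{ for }\widetilde G_N .$$

This covers truncated Fourier series on $[0,T]$ with generic coefficients, the type of controller used in [1]. The parameter $\theta$ can be any constant offset or cosine coefficient. The proof is in Appendix B.

### 5.2 An idle pair of sites

Suppose that an earlier pulse has shared the excitation between sites $i$ and $j$, with populations $(1+\theta)/2$ and $(1-\theta)/2$. The couplings are then off for a time $T$. Take site $i$ as the target and put $\kappa=\kappa_i+\kappa_j$. In this example we differentiate at a fixed $\theta\in(-1,1)$.

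**Theorem 5 (Sharp threshold).** *Let $N=\lceil e^{r\kappa T}\rceil$ with $r>0$ fixed, and let $\kappa T\to\infty$.*

*(a) The derivative of the mean fidelity is $1/2$. Its pathwise estimate converges in probability to $0$ if $r<8/3$, and to $1/2$ if $r>8/3$.*

*(b) If $\theta\neq0$, the ratio of the pathwise estimate of $\partial_\theta R_{DV}$ to its true value converges in probability to $\min\{1,3r/8\}$.*

The proof is in Appendix C. For scale, the most asymmetric chain in [1] has $\kappa T=(2.4+0.3)\cdot3=8.1$ for its first two sites. This gives $8\kappa T/3=21.6$, against $\log64\approx4.2$. The comparison is only indicative, since the theorem is asymptotic and concerns an idle protocol.

## 6 Conclusion

On purely dephased chains of three or more qubits with regular controls, backpropagation at fixed noise needs a batch that is exponential in the protocol length. No fixed choice of regularizer weights avoids this. Holding the record fixed and including its likelihood reduces the cost to a polynomial.

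**Limitations.** (i) Theorem 1 does not cover the amplitude damping present in the benchmarks of [1], or on-site detunings. (ii) Its constants come from compactness and are not explicit. It therefore does not establish the cause of the instability observed in [1], and we ran no numerical experiments. (iii) We treat the continuous-time gradient, and a coarse integrator may behave differently. (iv) The lower bound concerns gradient accuracy. It does not exclude that a clipped or adaptive optimizer finds good pulses.

**Future directions.** It would be useful to compute the best exponent $\beta$, and to determine whether sufficiently strong amplitude damping restores ordinary Monte Carlo convergence.

## References

[1] M. Moody, Z. Mensch, M. C. N. Cheng, P. G. Bolhuis, M. Welling. QMaxCal: Decoherence-aware quantum optimal control via Girsanov's theorem. arXiv:2606.19947, 2026.

[2] M. Abdelhafez, D. I. Schuster, J. Koch. Gradient-based optimal control of open quantum systems using quantum trajectories and automatic differentiation. arXiv:1901.05541, 2019.

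[3] F. Schäfer, P. Sekatski, M. Koppenhöfer, C. Bruder, M. Kloc. Control of stochastic quantum dynamics by differentiable programming. arXiv:2101.01190, 2021.

[4] L. Heinrich, T. Magorsch. Differentiable quantum-trajectory simulation of Lindblad dynamics for QGP transport-coefficient inference. arXiv:2601.14399, 2026.

[5] P. W. Glynn. Likelihood ratio gradient estimation for stochastic systems. *Commun. ACM* 33, 1990.

[6] S. Gammelmark, K. Mølmer. Fisher information and the quantum Cramér–Rao sensitivity limit of continuous measurements. *Phys. Rev. Lett.* 112, 2014.

[7] P. Parmas, C. E. Rasmussen, J. Peters, K. Doya. PIPPS: Flexible model-based policy search robust to the curse of chaos. *ICML*, 2018.

[8] L. Metz, C. D. Freeman, S. S. Schoenholz, T. Kachman. Gradients are not all you need. arXiv:2111.05803, 2021.

[9] H. J. T. Suh, M. Simchowitz, K. Zhang, R. Tedrake. Do differentiable simulators give better policy gradients? *ICML*, 2022.

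[10] R. Assaraf, B. Jourdain, T. Lelièvre, R. Roux. Computation of sensitivities for the invariant measure of a parameter dependent diffusion. arXiv:1509.01348.

[11] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.* 131, 1973.

[12] P. Grohs, D. Nobile. Is variational Monte Carlo robust? Sharp moment thresholds and heavy-tailed stochastic optimization. arXiv:2606.26009, 2026.

[13] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 2018.

[14] K. D. Elworthy, S. Rosenberg. Homotopy and homology vanishing theorems and the stability of stochastic flows. *Geom. Funct. Anal.* 6, 1996.

[15] V. Jurdjevic, I. Kupka. Control systems on semi-simple Lie groups and their homogeneous spaces. *Ann. Inst. Fourier* 31, 1981.

[16] A. Agrachev, S. Kuksin, A. Sarychev, A. Shirikyan. On finite-dimensional projections of distributions for solutions of randomly forced 2D Navier–Stokes equations. *Ann. Inst. H. Poincaré Probab. Statist.* 43, 2007.

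[17] A. Barchielli, M. Gregoratti. *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case.* Springer, 2009.

[18] H. J. Sussmann. On the gap between deterministic and stochastic ordinary differential equations. *Ann. Probab.* 6, 1978.

[19] A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM J. Control* 12, 1974.

[20] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 1978.

[21] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

## A Proofs of Theorems 1 and 2

**Setting and standing assumptions.** All time intervals below lie where the controls are $\Omega$-regular. Constants in the probabilistic estimates depend only on the fixed data of Theorem 1. A *block* is an interval of length one, shifted to $[0,1]$ with $w_0=0$. The regular controls on a block form a compact set in the uniform norm.

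Given an initial tangent vector $(x,v)$ and a real number $\sigma$, write

$$x_t=\Phi_{0,t}(x),\qquad v_t=J_{0,t}v+\sigma\,\partial_\theta\Phi_{0,t}(x),\qquad O=\int_0^1(p_1,\dots,p_{n-1})(x_t)\,dt .$$

The tangent vector in the gradient has $\sigma=1$. We use three standard facts.

**(F1)** For every continuous path $w$, equation (3) defines a flow of diffeomorphisms. It depends smoothly on $(x,w,u)$, with the uniform norm on paths. Its derivatives, and $J^{-1}$, are bounded when the paths and the duration are bounded.

**(F2)** Itô's formula and Grönwall's inequality give $\mathbb E|J_{t,t'}v|^2\le e^{C(t'-t)}|v|^2$.

**(F3)** Suppose that a condition on pairs (data, $w$) is open, and that for each point of a compact set of data some path satisfies it. Then its probability is bounded below by a positive constant on that set. Indeed, the probability is positive because Wiener measure has full support, and it is lower semicontinuous by Fatou's lemma.

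### A.1 Noise paths that act as projective maps

Fix a time $t_*$. For neighbouring sites $i,j$ and $r>0$, define the *kick*

$$K_{ij}(r)=\mathbb 1+rA^\theta_{ij}(t_*)E_{ij}.$$

A *word* is a finite product of kicks. It is *safe at $x$* if, when it is applied to $x$ at $\theta=0$, each factor $K_{ij}$ acts on a point whose $j$th coordinate is nonzero. A given word is safe outside finitely many hyperplanes.

**Lemma 6 (Appending a word).** *Let $w$ be a piecewise linear path on $[t_0,t_*]$ with flow map $\Phi^w$, and let $U$ be a word. There are piecewise linear paths $w^\eta$, equal to $w$ except on a final interval of length $O(\eta)$, such that as $\eta\to0$:*

*(a) $\Phi^{w^\eta}\to U\circ\Phi^w$ uniformly on $M$.*

*(b) Near any $x$ such that $U$ is safe at $\Phi^w(x)$, the first derivatives in $(x,\theta)$ also converge. The first derivatives of all intermediate states stay bounded.*

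*The convergence is locally uniform in the kick strengths and the nodal values of $w$. For fixed $\eta$, the path $w^\eta$ depends smoothly on these parameters and has fixed breakpoints.*

*Proof.* By composition, it suffices to realize one kick on an interval of length $\eta+2\eta^2$ within $O(\eta)$ of $t_*$. Use the path increment $s(t)(e_j-e_i)$. Here $s$ rises linearly from $0$ to $\frac12\log(r/\eta)$ in time $\eta^2$, stays there for time $\eta$, and returns linearly to $0$ in time $\eta^2$. Then $\int e^{2s}dt\to r$.

Entry $(i,j)$ of $e^{-w}A^\theta e^w$ is $A^\theta_{ij}e^{2s}$, and all other entries are $O(\eta^{-1/2})$. Since $Q$ is bounded, (3) reads

$$\dot y=A^\theta_{ij}(t)e^{2s(t)}E_{ij}y+\mathcal R(t,\theta,y),\qquad|\mathcal R|\le C\eta^{-1/2}|y| .$$

The leading coefficient has bounded integral, and the bound on $|\mathcal R|/|y|$ has integral $O(\eta^{1/2})$. Because $E_{ij}^2=0$, Grönwall's inequality gives (a).

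The leading term leaves $y_j$ unchanged, so $y_j$ stays away from zero if it starts there. The state is $[e^{-s}e^wy]$. The diagonal matrix $e^{-s}e^w$ has entries at most $1$, and its $j$th entry equals $1$. Hence the state, and with it $Q(e^wy)$, has a $y$-derivative bounded independently of $\eta$. It follows that $D_{y,\theta}\mathcal R=O(\eta^{-1/2})$. Grönwall's inequality for the variational equation gives (b). ∎

Let $Y$ be the manifold of nonzero tangent vectors of $M$. Let $M^\circ$ be the set of points with no zero coordinate.

**Lemma 7 (Steering by words).** *At $\theta=0$, the words form the group $SL_n(\mathbb R)$. If $z\in Y$ lies over a point $x\in M^\circ$ and $z'\in Y$, then some word that is safe at $x$ maps $z$ to $z'$. It can be chosen so that the image of $z$ is a local diffeomorphism as a function of the first $\dim Y$ kick strengths.*

*Proof.* Recall that $A_{ji}=-A_{ij}\ne0$. If $rr'A_{ij}^2=1$, the nontrivial $2\times2$ block of $K_{ij}(r)K_{ji}(r')$ has trace $1$ and determinant $1$. This product therefore has order six, so the inverse of a kick is a word. Elementary matrices with neighbouring indices generate $SL_n(\mathbb R)$. This group acts transitively on $Y$, since $n\ge3$.

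We may assume that $z'$ lies over $M^\circ$. Otherwise its base point has neighbouring coordinates $x_i'=0$ and $x'_j\neq0$. It is then the image, under a safe kick $K_{ij}$, of a point with fewer zero coordinates, and we repeat this reduction.

We use Krener's theorem [19] in the following form. Suppose that the iterated brackets of a family of smooth vector fields span every tangent space of a $d$-dimensional manifold. Then from any point, some composition of $d$ of their flows has rank $d$ in the flow times, at arbitrarily small positive times.

The fields on $Y$ induced by the matrices $A_{ij}E_{ij}$ satisfy this hypothesis, because these matrices generate $\mathfrak{sl}_n(\mathbb R)$. Words with sufficiently small total strength are safe near a point of $M^\circ$. We thus obtain a nonempty open set $\mathcal A$ reached from $z$ by safe words of full rank. The reversed fields give a nonempty open set $\mathcal A'$ from which safe words reach $z'$.

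Choose a word $U$ with $\mathcal A\cap U^{-1}\mathcal A'\neq\emptyset$. This open set contains a vector at whose base point $U$ is safe. Concatenating the three words proves the claim. ∎

In particular, from any starting point, the endpoints $x_1$ produced by piecewise linear paths are dense in $M$.

### A.2 A symmetric component of the transition law

Let $\nu$ be normalized volume on the shell $\mathcal K=\{(x,v):2\le|v|\le3\}$. It is invariant under $v\mapsto-v$. Write $\mathcal E(w)=(O,x_1,v_1)$.

**Lemma 8 (Minorization).** *There are $\epsilon,\sigma_0\in(0,1)$ and $R<\infty$ with the following property. For every regular block, every $(x,v)$ with $|v|=1$ and every $|\sigma|\le\sigma_0$, there is a probability measure $\mu$ on $\mathbb R^{n-1}$ such that*

$$\mathbb P\big(\mathcal E(w)\in\cdot\,,\ \|w\|_\infty\le R\big)\ge\epsilon\,\mu\otimes\nu .$$

*Proof.* First fix $(u,b,x,v)$ and take $\sigma=0$.

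*Step 1 (Varying the occupations).* Choose a piecewise linear path $w^0$ with $x_1\in M^\circ$. For $\tau\in\mathbb R^{n-1}$ put

$$w^\tau_t=w^0_t+(\tau,0)\,\frac{(t-1+\delta)_+}{\delta}.$$

By (3), $\partial_\tau y_t=O(\delta)$. Hence, at $\tau=0$ and as $\delta\to0$,

$$\partial_\tau O=\delta\big[(\operatorname{diag}p-pp^{\mathsf T})_{k,l<n}+o(1)\big],\qquad p=p(x_1).$$

The displayed matrix is positive definite because every $p_k$ is positive. Fix $\delta$ so that $\partial_\tau O$ is invertible, and put $o=O(w^0)$.

*Step 2 (Covering a target).* Fix $z'\in\mathcal K$, and let $z(\tau)$ be the value of $(x_1,v_1)$ for the path $w^\tau$. Lemma 7 gives a word $U(r)$, with $\dim Y$ variable strengths $r$, such that

$$(\tau,r)\longmapsto\big(O(w^\tau),\,U(r)z(\tau)\big)$$

sends some $(0,r^0)$ to $(o,z')$. Its differential there is block triangular and invertible. Take a small closed ball $\mathcal D$ around $(0,r^0)$ on which this map is an embedding and the words remain safe. By Brouwer degree, every continuous map sufficiently close to it on $\mathcal D$ covers a fixed neighbourhood $V$ of $(o,z')$.

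Lemma 6 now supplies piecewise linear paths $h^\zeta$, smooth in $\zeta\in\mathcal D$, for which $\zeta\mapsto\mathcal E(h^\zeta)$ is as close to this map as we wish. By (F1), there is $\delta'>0$ such that all the maps

$$\zeta\longmapsto\mathcal E(h^\zeta+w),\qquad\|w\|_\infty\le\delta',$$

cover $V$ and have a common Lipschitz constant. This remains true when $(u,b,x,v,\sigma)$ varies in a neighbourhood of the fixed data.

*Step 3 (From covering to probability).* A Lipschitz map between manifolds of equal dimension increases volume by at most a constant factor. For every Borel set $V'\subseteq V$ and every $\|w\|_\infty\le\delta'$, we therefore have

$$\operatorname{Leb}\{\zeta\in\mathcal D:\mathcal E(h^\zeta+w)\in V'\}\ge\epsilon'\operatorname{vol}(V').$$

The paths $h^\zeta$ have fixed breakpoints and bounded slopes. Their Cameron–Martin densities are thus bounded below on $\{\|w\|_\infty\le\delta'\}$. For large $R$ and every $\zeta$,

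$$\mathbb P\big(\mathcal E(w)\in V',\ \|w\|_\infty\le R\big)\ge\epsilon''\,\mathbb P\big(\mathcal E(h^\zeta+w)\in V',\ \|w\|_\infty\le\delta'\big).$$

Averaging over $\zeta$ bounds the left side below by a positive constant times $\operatorname{vol}(V')$.

Finitely many sets $V$ cover $\{o\}\times\mathcal K$, and hence cover the product of $\mathcal K$ with a small ball around $o$. Let $\mu$ be uniform on that ball. The resulting bound holds on a neighbourhood of the fixed data. Finitely many such neighbourhoods cover the compact set of all data with $\sigma=0$, and hence also all data with $|\sigma|\le\sigma_0$ for small $\sigma_0$. ∎

### A.3 Folding

**Lemma 9 (Every loop can be stretched).** *For each $\ell\ge\pi$ there is $\epsilon_\ell>0$ with the following property. On every regular block, every non-contractible loop $\gamma$ of length at most $\ell$ satisfies*

$$\mathbb P\big(\operatorname{len}(\Phi_{0,1}\gamma)>\ell\big)\ge\epsilon_\ell .$$

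*Proof.* The non-contractible $\ell$-Lipschitz loops $[0,1]\to M$ form a compact set, and length is lower semicontinuous under uniform convergence. By (F3), it suffices to find one suitable noise path for each loop and control.

*Step 1 (The drift bends a line).* Choose $\rho>0$ with $\kappa_3\rho^2\neq\kappa_2$, and put

$$y^-=e_1,\qquad y^+=e_2+\rho e_3,\qquad y^0=y^-+y^+ .$$

For $w=0$, the nonlinear part of (3) is $\mathcal N(y)_k=8\kappa_ky_k^3/|y|^2$. After time $\delta$, the three solutions satisfy

$$y^0_\delta-y^-_\delta-y^+_\delta=\delta\big(\mathcal N(y^0)-\mathcal N(y^-)-\mathcal N(y^+)\big)+O(\delta^2).$$

Coordinates $2$ and $3$ of the bracket form a nonzero multiple of $(\kappa_2,\kappa_3\rho^3)$, which is not parallel to $(1,\rho)$. So the bracket lies outside the span of $y^-$ and $y^+$. For all small $\delta$, uniformly in the starting time, the noiseless flow $\Psi$ over time $\delta$ therefore sends $[y^-],[y^0],[y^+]$ to non-collinear points.

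Let $\Sigma$ be the line segment from $[y^-]$ through $[y^0]$ to $[y^+]$. For small $\delta$, the arc $\Psi(\Sigma)$ lies in the affine chart $\{\sum_ky_k\neq0\}$.

*Step 2 (Doubling).* Say that a curve *has $m$ strands* if some affine chart contains $m$ of its subarcs, with non-overlapping parameter intervals, on each of which the first coordinate stays in $[-1,1]$ and runs from one endpoint of that interval to the other. Every nonconstant curve has one strand.

Suppose that a curve has $m$ strands. Contract all other coordinates of the chart, and then map the segment $[-1,1]\times\{0\}$ projectively onto $\Sigma$. After reflecting a transverse coordinate if necessary, this map is induced by an element of $SL_n(\mathbb R)$. Each strand now lies arbitrarily close to $\Sigma$, has its ends near $[y^\pm]$, and passes near $[y^0]$.

Apply $\Psi$. By Step 1, some affine function takes the value $-2$ at both points $\Psi[y^\pm]$ and the value $2$ at $\Psi[y^0]$. With this function as first coordinate, each old strand contains two new ones.

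*Step 3 (Realization).* Choose $k$ with $2^k>\ell$, and take $\delta<1/k$ small. Use constant noise until time $1-k\delta$, and then perform $k$ doublings. A final projective map places all $2^k$ strands near $\Sigma$. Each then has length at least $1$, since the ends of $\Sigma$ are at distance $\pi/2$.

By Lemmas 6(a) and 7, this composition is a uniform limit of flow maps of noise paths. Lower semicontinuity of length completes the proof. ∎

**Proof of Theorem 2.** Shift time so that the interval starts at $0$. All times in this proof are integers. Put

$$a_{t,t'}=\int\mathbb E|J_{t,t'}v|\,d\nu(x,v).$$

Let $\gamma$ be a uniformly random projective line, independent of the noise. It has length $\pi$, and its unit tangent at a uniform point is uniformly distributed. Since $|v|\ge2$ on $\mathcal K$,

$$a_{t,t'}\ge\frac2\pi\,\mathbb E\operatorname{len}(\Phi_{t,t'}\gamma). \tag{4}$$

The image loop is non-contractible. It lifts to a path between antipodal points of the sphere, so its length is at least $\pi$. Thus $a_{t,t'}\ge2$. Lemma 8 with $\sigma=0$ and independence of increments give, for $t'\ge t+1$,

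$$\mathbb E|J_{t,t'}v|\ge\epsilon\,a_{t+1,t'}|v|\ge\epsilon|v| . \tag{5}$$

Integrating along a curve shows that its expected length at any later time is at least $\epsilon$ times its present length.

Set $\ell=2\pi/\epsilon^2$, and choose $m_0$ with $(1-\epsilon_\ell)^{m_0}\le1/2$. By Lemma 9, with probability at least $1/2$ the image of $\gamma$ has length greater than $\ell$ at the end of one of the first $m_0$ blocks. Conditioning at the first such time gives

$$\mathbb E\operatorname{len}(\Phi_{t,t+m_0}\gamma)\ge\epsilon\ell/2 .$$

By (4), $a_{t,t+m_0}\ge2/\epsilon$ for every $t$. By (5), $\mathbb E|J_{t,t+m_0+1}v|\ge2|v|$ for every $t$ and $v$. Iterating, and using (5) on any remaining blocks, we obtain

$$\mathbb E|J_{0,m}v|\ge\epsilon\,2^{\lfloor m/(m_0+1)\rfloor}|v| . \qquad∎$$

### A.4 From stretching to gradient error

**Lemma 10 (Amplification).** *There are an integer $m$, an exponent $q\in(0,1)$ and constants $X_*,C_0$ with the following property. For every regular control on $[0,m]$ there is $X\in[2,X_*]$ such that every unit tangent vector $v$ satisfies*

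$$\mathbb P\Big(|J_{0,m}v|\ge X,\ \sup_{t\le m}|J_{0,t}v|\le C_0\Big)\ge X^{-q}.$$

*Proof.* Let $Z=|J_{1,m}v'|$, where $(x',v')$ has law $\nu$ and is independent of the noise. By Theorem 2, $\mathbb EZ$ grows exponentially in $m$. By (F2), $\mathbb EZ^2\le X_*:=e^{Cm}$ for a suitable $C\ge1$. Therefore

$$\mathbb EZ\le2+\int_2^{X_*}\mathbb P(Z>y)\,dy+1 .$$

It follows that some $X\in[2,X_*]$ satisfies $X\,\mathbb P(Z>X)\ge(\mathbb EZ-3)/\log X_*$. Fix $m$ so large that the right side is at least $3/\epsilon$ for all regular controls.

Lemma 8 on the first block now gives $\mathbb P(|J_{0,m}v|\ge X)\ge3/X$ for every unit $v$. By (F1), we can choose $C_0$ so that the supremum exceeds $C_0$ with probability at most $1/X_*$. The event in the lemma then has probability at least $2/X$. This is at least $X^{-q}$ for $q=1-\log2/\log X_*$. ∎

Let $C_1$ bound $|dg_c|$ for all $c$ in the box $\prod_k[-2\sqrt{\kappa_k},2\sqrt{\kappa_k}]$. This box always contains $\hat c$.

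**Lemma 11 (Creating and observing a tangent vector).** *For every $D>0$, each of the following events has probability bounded below by a positive constant, uniformly over regular blocks and the stated initial data.*

*(a) $|v_1|>D$, where $\sigma=1$ and $(x,v)$ is arbitrary.*

*(b) $|df(v_1)|>D+C_1\int_0^1|v_t|\,dt$, where $\sigma=0$ and $|v|=1$.*

*Proof.* (a) For sufficiently large $|v|$, the event holds whenever $\|w\|_\infty\le1$, by (F1). The remaining data form a compact set, so by (F3) we need only one path for each datum.

Choose an edge $a$ with $b_a(1)\neq0$. Put $r=1/|u_a(1)|$ and $U_\theta=K_{a,a+1}(r)K_{a+1,a}(r)$. The nontrivial block of $U_\theta$ has eigenvalues $e^{\pm i\omega(\theta)}$, where

$$2\cos\omega(\theta)=2-\big(1+\theta b_a(1)/u_a(1)\big)^2 .$$

Thus $\omega(0)=\pi/3$ and $\omega'(0)\ne0$. It follows that $U_\theta^6=\mathbb 1+\theta\,\Xi+O(\theta^2)$ for a nonzero traceless matrix $\Xi$. The vector field $V_\Xi$ that it induces on $M$ is nonzero on an open dense set.

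Choose a piecewise linear path whose endpoint $x_1$ lies in that set and at which $U^6$ is safe. The word $U^{6k}$ is then safe at $x_1$ as well, and it changes $v_1$ into $v_1+kV_\Xi(x_1)$. Take $k$ large and apply Lemma 6(b).

(b) Choose a piecewise linear path with $x_1\in M^\circ$. Since $f$ is nonconstant, Lemma 7 gives a safe word that makes $|df(v_1)|$ as large as we wish. By Lemma 6(b), appending this word changes $\int_0^1|v_t|\,dt$ by $o(1)$ as $\eta\to0$. Now apply (F3). ∎

**Proof of Theorem 1.** Put

$$\beta=\frac{1-q}{2+q},\qquad \Lambda=N^{1+\beta}.$$

*Step 1 (Dividing the window).* Reserve the last block $[T-1,T]$. Going backwards from $T-1$, mark off stages of length $m$. Let $X_1,X_2,\dots$ be their deterministic gains from Lemma 10. Let $k\ge1$ be least with $\Pi:=X_1\cdots X_k\ge\Lambda$. Then

$$\Pi\le X_*\Lambda,\qquad k\le1+\log_2\Lambda .$$

Put $t_1=T-1-km$. We also use the two blocks before $t_1$. All these intervals fit in the regular window when $S\ge C(1+\log N)$.

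*Step 2 (A hidden sign).* Consider one trajectory. By Lemma 11(a), with probability bounded below,

$$\varrho:=|v_{t_1-1}|\ge1/\sigma_0 .$$

On this event, condition on the past and divide the tangent vector by $\varrho$. Lemma 8 then applies on $[t_1-1,t_1]$ with $\sigma=1/\varrho$. As in Nummelin splitting [20], the law of the noise on this block can be written as $\epsilon P_0+(1-\epsilon)P_1$. Here $P_0$ is supported on $\{\|w\|_\infty\le R\}$ and gives $\mathcal E$ the law $\mu\otimes\nu$. To construct $P_0$, weight each path with $\|w\|_\infty\le R$ by the density of $\mu\otimes\nu$ relative to the restricted law of $\mathcal E$, evaluated at $\mathcal E(w)$.

We now sample two noise paths $w^+$ and $w^-$ on the block.

- With probability $\epsilon$, draw $(o,x',v')$ from $\mu\otimes\nu$. Then draw $w^\pm$ from $P_0$ conditioned on $\mathcal E=(o,x',\pm v')$. We call this outcome a *split*.
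- Otherwise, draw $w^+=w^-$ from $P_1$.

If $\varrho<1/\sigma_0$, let $w^+=w^-$ be ordinary Brownian noise. Use common noise increments outside the block, and select one of the two paths by an independent fair sign $\varsigma$. Since $\nu$ is symmetric, the selected trajectory has the correct law.

The two candidate trajectories have the same states outside the block and the same occupations $O$ inside it. Because $\alpha$ is affine in the populations, **they have the same value of $\int_0^T\alpha\,dt$**.

*Step 3 (The sign has a large effect).* On a split, put $\xi_t=J_{t_1,t}v'$. After time $t_1$, the two tangent vectors differ by $2\varrho\,\xi_t$. Inside the block, each has norm at most $C_2\varrho$, by (F1). Hence, for every $c$ in the box,

$$\tfrac12|G^+(c)-G^-(c)|\ge\varrho\Big(|df(\xi_T)|-C_1\int_{t_1}^T|\xi_t|\,dt-C_1C_2\Big). \tag{6}$$

With conditional probability at least $\Pi^{-q}$, the event of Lemma 10 occurs in all $k$ stages, applied each time to the current direction of $\xi$. Then $|\xi_{T-1}|\ge\Lambda$. The norm at least doubles in each stage, so a geometric sum gives

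$$\int_{t_1}^{T-1}|\xi_t|\,dt\le mC_0|\xi_{T-1}| .$$

On the last block, apply Lemma 11(b) with $D=1+C_1(mC_0+C_2)$. When that event also occurs, the right side of (6) is at least $\varrho|\xi_{T-1}|\ge\Lambda$.

Call the pair of candidates *good* if all these events occur. Goodness does not involve $\varsigma$, and its probability satisfies

$$p_{\rm good}\ge\epsilon_*\Lambda^{-q}$$

for a constant $\epsilon_*>0$.

*Step 4 (Anti-concentration).* Carry out the construction independently for all $N$ trajectories, and condition on everything except the signs. By Step 2, $\hat c$ is then fixed. Therefore

$$N\widehat G_N=\text{const}+\sum_{i=1}^N\varsigma_i\Delta_i,\qquad \Delta_i=\tfrac12\big(G^+_i(\hat c)-G^-_i(\hat c)\big).$$

Every good pair has $|\Delta_i|\ge\Lambda$.

The Littlewood–Offord theorem of Erdős [21] concerns a sum of $j$ real numbers of modulus at least $\Lambda$, taken with independent fair signs. It states that the sum lies in a given open interval of length $2\Lambda$ with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}$. This quantity is at most $(j+1)^{-1/2}$, and it is at most $1/2$ when $j\ge1$.

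The number $N_{\rm good}$ of good pairs is binomial, with mean

$$Np_{\rm good}\ge\epsilon_*N^{1-q(1+\beta)}=\epsilon_*N^{2\beta}.$$

Condition also on the signs of the remaining pairs. Using $\mathbb E(N_{\rm good}+1)^{-1}\le(Np_{\rm good})^{-1}$ and Jensen's inequality,

$$\mathbb P\big(|\widehat G_N-G_0|<N^\beta\big)\le\mathbb E(N_{\rm good}+1)^{-1/2}\le\epsilon_*^{-1/2}N^{-\beta}.$$

Finally, $\mathbb P(N_{\rm good}\ge1)\ge1-e^{-\epsilon_*}$. The same probability is therefore at most $1-\frac12(1-e^{-\epsilon_*})$. Enlarging $C$ proves both bounds. ∎

## B Proofs of Theorem 3 and Corollary 4

**Proof of Theorem 3.** Let $\chi_t=\partial_\theta\phi_t$ at a fixed record, and write $\mathbb E_W$ for expectation under $P_W$. The vector $\chi$ solves (1) with the additional term $-iB\phi\,dt$, and $\chi_0=0$. In Itô's formula for $\mathbb E_W\|\chi_t\|^2$, the Lindblad terms cancel. Since $\mathbb E_W\|\phi_t\|^2=1$,

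$$\frac d{dt}\mathbb E_W\|\chi_t\|^2=2\,\mathbb E_W\operatorname{Re}\langle\chi_t,-iB\phi_t\rangle\le2\|B(t)\|\big(\mathbb E_W\|\chi_t\|^2\big)^{1/2}.$$

Thus $Z_t=\|\chi_t\|/\|\phi_t\|$ satisfies $\mathbb EZ_t^2=\mathbb E_W\|\chi_t\|^2\le h^2$ under the physical law.

For a smooth function $\varphi$ of the state, put $\|\varphi\|_*=2\sup|\varphi|+\sup|d\varphi|$, using the Fubini–Study metric. Then

$$\frac{\big|\partial_\theta\big(\|\phi_t^\theta\|^2\varphi(\psi_t^\theta)\big)\big|}{\|\phi_t^0\|^2}\le\|\varphi\|_*Z_t . \tag{7}$$

We may differentiate the identity $\mathbb E_\theta\varphi(\psi_t)=\mathbb E_W[\|\phi_t^\theta\|^2\varphi(\psi_t^\theta)]$ under the expectation. Indeed, $\phi^\theta_t$ is differentiable in $L^2(P_W)$, and the integrand has a Lipschitz gradient as a function of $\phi$. Because $\bar\alpha$ minimizes the loss over $c$, this gives $\mathbb E\widetilde G(\bar\alpha)=\partial_\theta\mathcal L$.

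We have $|\alpha_k|\le2\|L_k\|$ and $|d\alpha_k|\le4\|L_k\|$. For $|c_k|,|c'_k|\le2\|L_k\|$, it follows that

$$\|f\|_*\le C,\qquad\|g_c\|_*\le C\lambda\Gamma,\qquad\|g_c-g_{c'}\|_*\le C\lambda\sum_k\|L_k\|\,|c_k-c_k'| .$$

By (7) and Minkowski's inequality, $\widetilde G(\bar\alpha)$ has $L^2$ norm at most $Ch(1+\lambda\Gamma T)$. Its batch mean therefore satisfies the claimed bound.

It remains to replace $\bar\alpha$ by $\hat c$. The $L^2$ norm of $\hat c_k-\bar\alpha_k$ is at most $2\|L_k\|/\sqrt N$. By (7) and Cauchy–Schwarz,

$$\mathbb E\big|\widetilde G_i(\hat c)-\widetilde G_i(\bar\alpha)\big|\le C\lambda\Gamma Th/\sqrt N . \qquad∎$$

**Proof of Corollary 4.** For fixed $\delta>0$ and $\Omega$, the controls are $\Omega$-regular on $[(1-\delta)T,T]$ for all $T\ge1$. Apply Theorem 1 with $N=\lfloor e^{\delta T/C-1}\rfloor$. For large $T$ the success probability is below $1/2$, so $N^*>N$.

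For the upper bound, Grönwall's inequality gives $\mathbb E|v_t|^2\le e^{CT}$, and $G(\bar\alpha)$ is unbiased. The preceding calculation, with $|v_t|$ in place of $Z_t$, gives $\mathbb E|\widehat G_N-\partial_\theta\mathcal L|\le e^{C'T}/\sqrt N$. For $\widetilde G_N$, Theorem 3 applies with $h=O(T)$ and gives mean error $O(T^2/\sqrt N)$. Markov's inequality finishes both upper bounds. ∎

## C Proof of Theorem 5

Rescale time so that $\kappa=1$. The imbalance $z=p_i-p_j$ and its derivative $m_t=\partial_\theta z_t$ satisfy

$$dz=2(1-z^2)\,dW,\qquad dm=-4zm\,dW,\qquad z_0=\theta,\quad m_0=1,$$

where $W$ is a standard Brownian motion. Since $z$ is bounded, $m$ is a positive martingale. It defines a measure $\mathbb Q$ by $d\mathbb Q=m_t\,d\mathbb P$ on events up to time $t$.

By Girsanov's theorem, $d\widetilde W=dW+4z\,dt$ defines a Brownian motion under $\mathbb Q$. Under this measure, $\xi=\operatorname{artanh}z$ satisfies

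$$d\xi=2\,d\widetilde W-4\tanh\xi\,dt .$$

This diffusion is positive recurrent, with invariant density $\frac12\operatorname{sech}^2\xi$. So $z_t$ converges in law to the uniform distribution on $(-1,1)$. The ergodic theorem gives

$$\frac{\log m_t}t=-\frac4t\int_0^tz\,d\widetilde W+\frac8t\int_0^tz^2\,ds\longrightarrow\frac83\quad\text{in }\mathbb Q\text{-probability}. \tag{8}$$

For a continuous function $\varphi$ with $|\varphi|\le1$, write

$$\mathcal M_t(\varphi)=\frac1N\sum_{l=1}^N\varphi(z^l_t)\,m_t^l .$$

Let $\mathcal B$ be the event that $m^l_t\le NT$ for all $l$ and all $t\le T$. By Doob's inequality, $\mathbb P(\mathcal B^c)\le1/T$. Fix $s\in(0,1]$ and put $t=sT$.

If $8s/3>r$, then (8) gives

$$\mathbb E\big[|\mathcal M_t(\varphi)|\mathbf 1_{\mathcal B}\big]\le\mathbb Q(m_t\le NT)\to0 .$$

If $8s/3<r$, choose $r'$ strictly between these two numbers and truncate $m_t$ at $e^{r'T}$. The truncated variable has second moment at most $e^{r'T}$, so

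$$\mathbb E\big|\mathcal M_t(\varphi)-\mathbb E_{\mathbb Q}\varphi(z_t)\big|\le2\,\mathbb Q(m_t>e^{r'T})+\big(e^{r'T}/N\big)^{1/2}\to0 .$$

**Proof of part (a).** The mean fidelity is $(1+\theta)/2$, and the pathwise estimate of its derivative is $\mathcal M_T(1)/2$. The two limits above with $s=1$ prove the claim.

**Proof of part (b).** Let $\hat z$ be the average of $z$ over time and over the batch. It has mean $\theta$ and variance at most $1/N$. The batch regularizer is $2N^{-1}\sum_l\int_0^T(z^l_t-\hat z)^2dt$, and its derivative is

$$4\int_0^T\big(\mathcal M_t(z)-\hat z\,\mathcal M_t(1)\big)\,dt .$$

We have $\mathbb E|\mathcal M_t(\varphi)|\le1$ and $\mathbb E_{\mathbb Q}z_t\to0$. Restrict to $\mathcal B$ and apply dominated convergence in $s=t/T$. The displayed derivative, divided by $T$, then converges in probability to $-4\theta\min\{1,3r/8\}$.

The true derivative is $4\int_0^T(\mathbb E_{\mathbb Q}z_t-\theta)\,dt=-4\theta T+o(T)$. Dividing proves (b). ∎
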